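# Belief Independence and Possibilistic Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsia asked whether belief independence singles out Dempster's rule among all confidence transfers. We study this question at the level of expectation orderings, where the numerical scale plays no part. Suppose an ordering of finitely many worlds has the independences of a graph of bounded degree, under an arbitrary confidence transfer. We show that a product of local potentials, conditioned by Dempster's rule, reproduces the ordering up to a small error, and we determine the worst-case order of that error. Count the effect of changing one variable as one step, and let the whole ordering span $N$ steps. The error is bounded on graphs of bounded treewidth, is $\Theta(\log\log N)$ on grids, and is $\Theta(\log N)$ in general. This is a Hammersley–Clifford theorem for orderings. It assumes no continuity, solvability or higher cancellation axioms.

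## 1 INTRODUCTION

A possibility distribution [Zadeh 78] on a finite set $\Theta$ of worlds is a function $\pi:\Theta\to[0,1]$ with maximum 1. The possibility $\Pi(\alpha)$ of a proposition is the maximum of $\pi$ over its models. Given $\alpha$, we believe $\beta$ when $\Pi(\neg\beta\mid\alpha)<1$.

Hsia [94] derived a family of conditioning rules from the expectation-based inference of Gärdenfors and Makinson [94] and Rott [91]. These are the *confidence transfers*. Under such a rule, $\pi(\cdot\mid\alpha)$ vanishes outside $\alpha$ and has maximum 1. Inside $\alpha$, the gain $\pi(x\mid\alpha)-\pi(x)$ is a non-negative, non-decreasing function of $\pi(x)$. One instance is Dempster's rule, $\pi(x\mid\alpha)=\pi(x)/\Pi(\alpha)$. With this rule, independence makes $\pi$ a product of local potentials, so that local computation applies. Hsia left open whether any other transfer supports belief independence, and pointed out the obstacle: the competing rules are completely arbitrary.

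Read numerically, the question is sensitive to the scale. Conditioning by a strict t-norm, for example, is Dempster's rule on a different scale. But a change of scale changes no belief. This suggests two questions. Can an arbitrary transfer, together with independence, give an *ordering* of the worlds that no product of local potentials gives? If so, how far from a product can the ordering be?

The answer to the first question is yes, by a classical example of Kraft, Pratt and Seidenberg [59]. In this paper, we answer the second for graphs of bounded degree. When the graph has a Markov tree with nodes of bounded size, the discrepancy is bounded, however many variables there are. On other graphs it can grow, and we give matching upper and lower bounds for grids and for the general case.

Earlier factorization theorems start with more structure. The Hammersley–Clifford theorem [Besag 74] starts with probabilities. Vejnarová [00] treats possibilities conditioned by a continuous t-norm, and Halpern [01] treats plausibility measures equipped with algebraic operations. Bacchus and Grove [95] obtain sums over cliques from preferences, but their preferences range over all lotteries.

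Measurement theory does start with orderings, and its additive representations correspond to graphs without edges. They require continuity or solvability [Debreu 60; Krantz et al. 71], or cancellation conditions of unbounded length [Scott 64]. Narens [74] studies approximations of infinite structures by finite ones. We assume only the independences, and we allow the variables to interact.

Section 2 states the main theorem, and Section 3 gives the lower bounds. Sections 4 and 5 prove the upper bounds. Section 6 applies them to propagation, and Section 7 discusses their scope.

## 2 BELIEF INDEPENDENCE WITHOUT NUMBERS

Let $V$ be a set of $n$ variables. Each has between 2 and $q$ values, one of which is called 0. A world assigns a value to every variable. Let $G$ be a graph on $V$ with degrees at most $\Delta$. (For a causal net, the relevant graph is the moral graph.) We write $B_k(S)$ for the set of variables within distance $k$ of $S$. Unless we say otherwise, constants depend only on $q$ and $\Delta$.

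An *ordering* is a complete and transitive relation $\preceq$ on $\Theta$. We read $x\preceq y$ as "$x$ is no more surprising than $y$". The ordering of $\pi$ is given by $\pi(x)\ge\pi(y)$.

A *move* is a pair $(x,y)$ of worlds, and its *support* is the set of variables on which they differ. Moves $(x,y)$ and $(x',y')$ are *copies* if they have the same support $S$, and $x=x'$ and $y=y'$ on $B_1(S)$. An ordering is *Markov* for $G$ if

$$x\preceq y \iff x'\preceq y'\quad\text{whenever $(x,y)$ and $(x',y')$ are copies.}\tag{I}$$

Say that $\pi$ *respects* $G$ under a conditioning rule if, for every $S$, the value $\Pi(x_S\mid x_{V\setminus S})$ depends only on the values of $x$ in $B_1(S)$. That is, once the neighbors of $S$ are known, the other variables do not affect our opinion about $S$.

**Lemma 2.1.** An ordering is Markov for $G$ iff it is the ordering of a positive $\pi$ that respects $G$ under some confidence transfer.

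**Proof:** ($\Leftarrow$) A confidence transfer preserves ties and strict comparisons inside $\alpha$. So if $(x,y)$ has support $S$, then $x\preceq y$ iff $\Pi(x_S\mid x_{V\setminus S})\ge\Pi(y_S\mid x_{V\setminus S})$. These two numbers are the same for all copies.

($\Rightarrow$) Give the successive levels of the ordering the possibilities $1,\frac12,\frac14,\dots$. Let $\alpha$ fix the variables outside $S$. By (I), the ways of filling in $V\setminus B_1(S)$ are ordered independently of the values in $S$, and conversely. For $x$ in $\alpha$, let $x^\circ$ be $x$ with $V\setminus B_1(S)$ refilled in a least surprising way. Put $\pi(x\mid\alpha)=\pi(x^\circ)/\max_{y\in\alpha}\pi(y^\circ)$, which depends only on the values in $B_1(S)$.

Either $\pi(x^\circ)=\pi(x)$ throughout $\alpha$, or $\pi(x^\circ)\ge2\pi(x)$ throughout $\alpha$. In the second case, $\pi(x)>\pi(y)$ gives $\pi(x^\circ)-\pi(y^\circ)\ge\pi(x^\circ)/2\ge\pi(x)-\pi(y)$. In both cases ties are kept and no value or gap shrinks, so we have a confidence transfer. For all other propositions, use Dempster's rule. □

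A *clique sum* is a function $\kappa(x)=\sum_C\kappa_C(x_C)$, where $C$ ranges over the cliques of $G$. After subtracting its minimum, it is a real-valued version of a ranking function [Spohn 88]. Then $\pi^*=\exp(-\kappa)$ is a product of local potentials, and it respects $G$ under Dempster's rule.

To compare $\kappa$ with an ordering, we need a unit that belongs to the ordering itself. Suppose that passing to a world that is no more surprising is free, and that changing one variable costs one *step*. Let $d(x,y)$ be the least cost of getting from $x$ to $y$. Then $d$ satisfies the triangle inequality, and $d(x,y)>0$ iff $x\prec y$.

The *span* of the ordering is $N=\max d(x,y)\le n$. For example, $N$ is proportional to $n$ for a clique sum in which all variables have comparable influence. We say that $\kappa$ has *error at most $K$* if

$$d(x,y)>K\ \text{ implies }\ \kappa(x)<\kappa(y).$$

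**Theorem 2.2. (Factorization from belief independence)**

Let $\preceq$ be Markov for $G$. Put

- $E=1$ if $G$ has treewidth at most $\tau$ (constants may then also depend on $\tau$);
- $E=\log\log(N+16)$ if $G$ is a subgraph of the square grid;
- $E=\log(N+16)$ in general.

Then there is a clique sum $\kappa$ such that

(a) changing one variable changes $\kappa$ by at most 1;

(b) $x\preceq y$ implies $\kappa(x)\le\kappa(y)+O(E)$;

(c) $d(x,y)=O(E+\max\{0,\kappa(y)-\kappa(x)\})$ for all $x,y$.

In particular, $\kappa$ has error $O(E)$.

## 3 WHAT INDEPENDENCE CANNOT FORCE

Before proving the theorem, we show that none of the three orders of error can be lowered. In this section the variables are binary, and a world is a subset of $V$.

Error 0 is unattainable even without edges. Maclagan [99, Example 2.5] lists a Markov ordering of five variables, of the kind found by Kraft, Pratt and Seidenberg [59], in which

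$$\{4\}\prec\{1,2\},\quad\{2,3\}\prec\{1,4\},\quad\{1,5\}\prec\{2,4\},\quad\{1,2,4\}\prec\{3,5\}.$$

Every variable occurs equally often on the left and on the right, so no clique sum gives all four comparisons.

With edges, a much larger discrepancy is possible. Suppose that disagreement between neighbors is surprising. Then the unsurprising worlds form two families, one around $\varnothing$ and one around $V$. We show that independence lets the scales of the two families drift apart.

**Theorem 3.1. (Lower bounds)**

There are Markov orderings of arbitrarily large span $N$ on 3-regular graphs for which every clique sum has error $\Omega(\log N)$. On square grids, the same holds with $\Omega(\log\log N)$.

**Proof:** Let $\mathrm{cut}(A)$ count the edges leaving $A$. We use large graphs in which $\mathrm{cut}(A)\ge c|A|^\theta$ whenever $|A|\le n/2$, with $0<c\le1$ fixed. There are 3-regular graphs with $\theta=1$ [Bollobás 88], and square grids have $\theta=1/2$ [Bollobás and Leader 91]. Let $\Delta$ be 3 or 4 accordingly. Put $\ell=\lceil\log_2n\rceil$ and

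$$\Phi(t)=t+\big((\Delta t+\ell)/c\big)^{1/\theta}.$$

Let $g(t)$ be the number of applications of $\Phi$ needed to bring $t$ to $n/10$ or above. Since $\Phi(t)\ge2t+1$, we have $0\le g\le\ell$. Also $g$ is non-increasing, and $g(\Phi(t))\ge g(t)-1$.

Put $g_0=g(0)$. When $\theta=1$, each application of $\Phi$ multiplies $t+\ell$ by at most a constant, so $g_0=\Omega(\log n)$. When $\theta=1/2$, the same is true of $\log(t+\ell)$, so $g_0=\Omega(\log\log n)$.

First, we define the ordering. Sets of equal size are compared by their cuts. For $|A|<|B|$, put $t=n-|B|+|A|$ and

$$\sigma(A,B)=\mathrm{cut}(B)-\mathrm{cut}(A)+g(t).$$

Let $A\prec B$ if $\sigma(A,B)\ge0$, and $B\prec A$ otherwise. A comparison depends only on the difference of cuts and the difference of sizes, so (I) holds.

Next, we check transitivity. Call a set small if it has at most $n/2$ elements, and large otherwise. Between two small sets, or two large sets, we have $g(t)=0$. So each family is ordered lexicographically, by cut and then by size. It suffices to show, for small $A$ and large $B$, that $\sigma(A,B)$ does not decrease when $A$ moves down or $B$ moves up within its family. There are three cases.

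- If the cut is unchanged, then $t$ does not increase.
- If the cut changes by at least $\ell$, this outweighs any change in $g$.
- Otherwise the new cut is at most $\Delta t+\ell$, so the new value of $t$ is at most $\Phi(t)$. Then $g$ loses at most 1, while the difference of cuts gains at least 1.

Now put $h(A)=\mathrm{cut}(A)+g(n-|A|)$ for every $A$. We claim that $h$ is non-decreasing along the ordering. On small sets it equals the cut, and on large sets it equals $\sigma(\varnothing,\cdot)$. So let $A$ be small and $B$ large. If $A\prec B$, then $h(A)\le\mathrm{cut}(B)+g(t)\le h(B)$. If $B\prec A$, then $h(A)\ge\mathrm{cut}(B)+g(t)+1$. In that case either $\mathrm{cut}(A)\ge\mathrm{cut}(B)+\ell$ or $t\le\Phi(n-|B|)$, and each alternative gives $h(A)\ge h(B)$.

Changing one variable changes $h$ by at most 5. Hence $d(A,B)\ge(h(B)-h(A))/5$ for all $A,B$.

Finally, suppose a clique sum $\kappa$ has error below $g_0/50$. Then $h(B)-h(A)\ge g_0/10$ implies $\kappa(A)<\kappa(B)$. Choose $\lceil n/5\rceil$ pairwise non-adjacent variables of degree $\Delta$. A set $A$ of $k$ of them has

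$$h(A)=\Delta k,\qquad h(V\setminus A)=\Delta k+g(k).$$

In particular, $N=\Theta(n)$. Let $a(k)$ and $b(k)$ be the averages of $\kappa(A)$ and $\kappa(V\setminus A)$ over these sets. No clique contains two of the chosen variables, so $a$ and $b$ are affine functions.

Put $m=\lceil n/10\rceil$, and choose $k$ with $g(k)=\lfloor g_0/2\rfloor$. Then $\lambda=k/m\le2^{1-g(k)}$, which tends to 0 as $n$ grows. Put $l_1=\lfloor0.9g_0/\Delta\rfloor$, $l_2=\lceil0.6g_0/\Delta\rceil$ and $l_3=\lceil0.1g_0/\Delta\rceil$. Comparing values of $h$ gives

$$a(0)<a(l_3),\qquad a(l_1)<b(0),\qquad a(m-l_3)<b(m),\qquad b(k)<a(k+l_2).$$

By the first inequality, $a$ is increasing. By the next two, for large $n$,

$$b(k)=(1-\lambda)b(0)+\lambda b(m)>a\big(k+(1-\lambda)l_1-\lambda l_3\big)>a(k+l_2).$$

This contradicts the fourth. □

## 4 FROM ORDERINGS TO POTENTIALS

We now fix a Markov ordering and construct $\kappa$. We first find rulers inside the ordering, which play the part of the standard sequences of measurement theory [Krantz et al. 71]. We then measure moves against the rulers, and round the measurements to a clique sum.

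We need some arithmetic of moves. From now on we identify copies. For $m=(x,y)$, write $m\ge0$ if $x\preceq y$, write $m>0$ if $x\prec y$, and let $-m=(y,x)$.

Two sets of variables, or moves with these supports, are *distant* if their distance in $G$ is at least 3, and *near* otherwise. Mutually distant moves have disjoint neighborhoods $B_1$. They can therefore be performed together in one world, and this defines their sum. For distant $m$ and $u$, the inequality $m\le u$ means $u-m\ge0$. We use two rules throughout.

(**R1**) Consider combinations of some mutually distant moves, with coefficients in $\{-1,0,1\}$. If two of them are $\ge0$, and their sum again has such coefficients, then the sum is $\ge0$.

(**R2**) Let $m$ result from performing $m_1,\dots,m_k$ in succession. Let $u_1,\dots,u_k$ be distant from each other and from every $m_t$. If $m_t\le u_t$ for all $t$, then $m\le\sum u_t$. The same holds with $\ge$.

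Both rules are instances of transitivity, and one strict premise makes the conclusion strict. For (R1), perform the two combinations one after the other, starting from a suitable world. For (R2), start with every $u_t$ already performed, and perform the moves $m_t-u_t$ in turn.

A *switch* is a move $e\ge0$ that changes exactly one variable. Each variable carries between 1 and $q^{\Delta+2}$ switches.

**Lemma 4.1.** There are a partition of $V$ into layers $L_1,\dots,L_p$, each of size at most $b=O(1)$, and a switch $e_l$ in each $L_l$, with the following property. Every variable in a layer after $L_l$ is at distance at least 5 from $e_l$, and all its switches are $\le e_l$.

**Proof:** Consider the switches on variables not yet placed in a layer. Say that $e'$ beats $e$ if they are distant and $e'>e$. Let $b_0=O(1)$ bound the number of switches near any one switch.

Choose $e$ so that the set $U$ of switches beating it is smallest. If $U$ is not empty, averaging gives some $e'\in U$ that is beaten by at most $|U|/2$ members of $U$. By (R1), a switch that beats $e'$ is in $U$ or near $e$. Minimality gives $|U|\le|U|/2+b_0$, so $|U|\le2b_0$.

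Take $e$ as the next $e_l$. Let $L_l$ consist of the remaining variables that are within distance 4 of $e$ or carry a member of $U$. □

Write $j(i)$ for the index of the layer of $i$. We have $e_1\ge e_2\ge\dots\ge e_p\ge0$, and each variable is near at most one $e_l$. This gives two more rules.

(**R3**) If the coefficients $v_l\in\{-1,0,1\}$ have non-negative partial sums, then $\sum v_le_l\ge0$.

(**R4**) Let the switches $e_l$, $l\in A$, be distant from $m$. Suppose that, for every $k\le p$, the support of $m$ has at most $|A\cap[1,k-1]|$ variables with $j\le k$. Then $m\le\sum_{l\in A}e_l$.

For (R3), match each $-1$ with an earlier $+1$. For (R4), match the variables $i$ of the support with distinct indices $l<j(i)$ in $A$. Then perform $m$ one variable at a time, and apply (R2).

**The rulers.** Put $H=2b+10$. If $p\le H$, then $n=O(1)$ and $\kappa=0$ satisfies Theorem 2.2. Otherwise put

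$$Z=L_1\cup\dots\cup L_H,\qquad F=e_1+\dots+e_H,\qquad r=bH+7.$$

At most $bH$ of the $e_l$ are near $Z$. So we can choose seven residue classes of indices modulo $r$ whose switches are all distant from $Z$. We call them *rulers*. They contain no index $l\le H$.

For a ruler $R$ and $0\le t\le1$, let $R(t)$ be the sum of those of its switches whose position $s$ in $R$ satisfies $\lfloor st\rfloor>\lfloor(s-1)t\rfloor$. Let $R(-t)=-R(t)$. For every $k\le p$, the first $k$ coefficients of $R(t)$ add up to within 2 of $tk/r$.

Call $t$ *large* if at least six rulers satisfy $R(t)>u$ for every move $u$ supported in $Z$, including the empty move. A very small $t$ is not large, since $R(t)$ is then empty. Let $\delta$ be the first of $1,\frac12,\frac14,\dots$ for which $\delta/2$ is not large.

**Lemma 4.2.** $V$ can be partitioned into $1/\delta$ sets $T$, possibly empty, such that $d(x,y)=O(1)$ whenever $x$ and $y$ differ only in one of the sets $B_1(T)$. In particular, $N=O(1/\delta)$.

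**Proof:** Let $j^*(i)$ be the minimum of $j$ on $B_1(i)$. Only $O(k)$ variables have $j^*\le k$. List the variables by increasing $j^*$, and deal them cyclically into $1/\delta$ sets $T$. Then each $B_1(T)$ has $O(\delta k+1)$ variables with $j\le k$.

Since $\delta/2$ is not large, there are two rulers $R$ with $R(\delta/2)\le u_R$ for some move $u_R$ supported in $Z$. Every variable is distant from at least one of these two.

List $B_1(T)$ by increasing $j$. Set aside a sufficiently long initial segment of constant length, and the variables in $B_2(Z)$. Deal the rest cyclically into a sufficiently large constant number of piles, and split each pile in two according to the ruler it avoids. We get $O(1)$ sets $S$. Each is distant from $Z$ and from one of the two rulers $R$, and has at most $\max\{0,\delta k/(2r)-3\}$ variables with $j\le k$.

By (R4), every move $m=(x,y)$ supported in $S$ satisfies $m\le R(\delta/2)\le u_R$. Starting at $x$, install the final pattern of $u_R$ on $B_1(Z)$. Then perform $m-u_R$, which is free. Then restore $B_1(Z)$. This shows that $d(x,y)\le2|B_1(Z)|$. We treat the sets $S$ in turn, and change the variables set aside directly. □

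If $\delta$ exceeds a fixed positive constant, then $N=O(1)$ and again $\kappa=0$ will do. So we may assume that $\delta$ is sufficiently small. In particular, $\delta<1$, so $\delta$ is large. We keep only six rulers that witness this. For any $k\le4$ distinct rulers,

$$t_1+\dots+t_k\ge\delta\quad\text{implies}\quad R_1(t_1)+\dots+R_k(t_k)>0.\tag{II}$$

Indeed, let $R$ be another ruler. The rounding errors total at most $10\le H$, so (R3) gives $F+\sum R_i(t_i)-R(\delta)\ge0$. Now add $R(\delta)-F>0$.

**The measurements.** Label each variable $i$ with $j(i)$ modulo $8br$, and with the ruler it is near, if any. The labels divide $V$ into *classes* $V_1,\dots,V_Q$, where $Q=O(1)$. A move is *narrow* if its support lies in the union of two classes. Such a union is distant from at least four rulers.

**Lemma 4.3.** There is a function $\varphi$ from narrow moves to $[-\frac12,\frac12]$, equal on copies, such that

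(i) $\varphi(x,z)=\varphi(x,y)+\varphi(y,z)+O(\delta)$ if $x,y,z$ agree outside two classes;

(ii) $\varphi(m)\ge-4\delta$ if $m\ge0$;

(iii) $\varphi(m)=O(\delta)$ if $m$ changes one variable;

(iv) $\varphi(m)\ge1/(8b)-4\delta$ for some $m$.

**Proof:** Let $m$ be narrow, and let $R,R_1,R_2,R_3$ be distinct rulers distant from it. Perform $m$ as a move $m_1$ inside $Z$ followed by a move $m_2$ outside $Z$. Then $m_1<R_1(\delta)$.

The move $m_2$ is distant from $F$. Its support has no variables with $j\le H$, and at most $k/(4r)+2b$ with $j\le k$. So (R4) gives $m_2\le F+R_2(\frac14)<R_3(\delta)+R_2(\frac14)$. By (R2) and (II), $m<R(\frac12)$. Applying this to $-m$ gives $m>R(-\frac12)$.

Let $R_0$ be the first ruler distant from $m$. Define $\varphi(m)$ as the largest multiple $t$ of $\delta$ in $[-\frac12,\frac12]$ with $R_0(t)\le m$. Then $m<R_0(\varphi(m)+\delta)$. By (II), a bound can be passed to another ruler at a cost of $\delta$. Passing it at most twice, we get

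$$R(\varphi(m)-3\delta)<m<R(\varphi(m)+3\delta)\quad\text{for every ruler $R$ distant from $m$.}\tag{III}$$

For (i), apply (III) to $(x,y)$, $(y,z)$ and $(z,x)$, using three different rulers distant from both classes. These moves in succession give the empty move. So (R2) and (II) give

$$|\varphi(x,y)+\varphi(y,z)+\varphi(z,x)|<10\delta.$$

The same bound with repeated worlds gives $\varphi(z,x)=-\varphi(x,z)+O(\delta)$, and (i) follows.

Part (ii) is immediate from (II) and (III). For (iii), a one-variable move is either supported in $Z$ or is $\le F$. In both cases it is below $R(\delta)$ for every ruler $R$ distant from it, and so is its reverse. Now use (II) and (III). For (iv), the move $R(1/(8b))$ lies in one class, and we measure it against another ruler. □

Let $x^a$ equal $x$ on $V_1\cup\dots\cup V_a$ and 0 elsewhere. Define

$$f(x)=\delta^{-1}\sum_{a=1}^Q\varphi(x^{a-1},x^a).$$

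If $x$ and $y$ differ within one class, then $x^{a-1},x^a,y^{a-1},y^a$ agree outside two classes. By (i),

$$\varphi(y^{a-1},y^a)-\varphi(x^{a-1},x^a)=\varphi(x^a,y^a)-\varphi(x^{a-1},y^{a-1})+O(\delta).$$

Summing over $a$ gives

$$f(y)-f(x)=\varphi(x,y)/\delta+O(1).\tag{IV}$$

By (i) again, (IV) holds for all narrow moves. Any move can be performed class by class, and corresponding pieces of two copies are copies. Therefore

$$f(y)-f(x)=f(y')-f(x')+O(1)\quad\text{for all copies $(x,y)$, $(x',y')$.}\tag{V}$$

**The potentials.** We must now round $f$ without paying an error for each variable. We use a theorem of Kalton and Roberts [83] (see [Feige et al. 17] for better constants).

> Let $g$ be a real function on the subsets of a finite set, with $g(\varnothing)=0$ and $|g(A\cup B)-g(A)-g(B)|\le\epsilon$ for all disjoint $A,B$. Then there are real numbers $\mu_i$ such that $|g(A)-\sum_{i\in A}\mu_i|\le45\epsilon$ for all $A$.

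**Lemma 4.4.** There is a clique sum $\kappa$ with $|f-\kappa|=O(1)$.

**Proof:** Subtract a constant so that $f(0)=0$. Let $x[A]$ equal $x$ on $A$ and 0 elsewhere. If $A$ and $A'$ are disjoint and non-adjacent, (V) gives

$$f(x[A\cup A'])=f(x[A])+f(x[A'])+O(1).$$

Color $V$ with $O(1)$ colors so that variables of the same color are at distance at least 4. Let $U$ be the set of variables of one color. For each $i\in U$, number the patterns on $B_1(i)$ from 1 to $q^{\Delta+1}$, allowing repetitions. For $A\subseteq U$, let $g_s(A)$ be the value of $f$ at the world that has pattern $s$ around each $i\in A$ and is 0 elsewhere.

The Kalton–Roberts theorem applies to each $g_s$. Splitting $U$ according to the patterns shown by $x$, we find that $f(x[B_1(U)])$ is within $O(1)$ of a sum of fixed functions of the patterns $x_{B_1(i)}$.

Now pass from 0 to $x$ one color at a time. The move for $U$ is a copy of the move obtained by setting everything outside $B_1(U)$ to 0. So (V) gives $f=f'+O(1)$, where $f'$ is a sum of functions of the patterns $x_{B_1(i)}$, $i\in V$.

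As in the usual proof of the Hammersley–Clifford theorem, Möbius inversion gives

$$f'(x)=f'(0)+\sum_{T,a}J(T,a)\,\mathbf 1[x_T=a],\qquad J(T,a)=\sum_{A\subseteq T}(-1)^{|T\setminus A|}f'(a[A]).$$

Here $T$ is a non-empty subset of some $B_1(i)$, and $a$ assigns non-zero values to $T$. It suffices to show that $\sum|J(T,a)|=O(1)$ over the sets $T$ that are not cliques, since we can then drop those terms.

Divide these pairs $(T,a)$ into $O(1)$ families. Within a family, the sets $T$ are to be mutually distant and of one size $s$, and the coefficients are to have one sign. Fix a family. Number the elements of each $T$ so that elements 1 and 2 are non-adjacent. For $A\subseteq\{1,\dots,s\}$, let $x_A$ give the values $a$ to the elements numbered in $A$, in every $T$ of the family, and give 0 to all other variables.

No set $B_1(i)$ meets two of the sets $T$. So the coefficients of the family add up to $\sum_A(-1)^{s-|A|}f'(x_A)$. When $1,2\notin A$, the moves $(x_A,x_{A\cup\{1\}})$ and $(x_{A\cup\{2\}},x_{A\cup\{1,2\}})$ are copies. By (V), the sum is therefore $O(2^s)=O(1)$. □

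Divide $\kappa$ by a suitable constant and subtract its minimum. Lemma 4.3 and (IV) then give the following summary of this section.

(**K1**) Changing one variable changes $\kappa$ by at most 1.

(**K2**) There is a constant $C_0$ such that every narrow move that raises $\kappa$ by more than $C_0$ is $>0$.

(**K3**) $\min\kappa=0$ and $\max\kappa=\Theta(1/\delta)$.

## 5 FROM LOCAL TO GLOBAL AGREEMENT

So far, $\kappa$ is reliable only for narrow moves. Passing from local to global additivity is a separate issue in measurement theory too [Chateauneuf and Wakker 93]. Here it is where the three cases of Theorem 2.2 part ways.

Write $\kappa(m)$ for the increase of $\kappa$ under $m$. This is equal on copies, and additive over distant moves. Let the *weight* $w_i\le1$ be the largest increase obtainable by changing $i$ alone. Put $w(U)=\sum_{i\in U}w_i$ and $W=w(V)$. Changing the variables in $U$ changes $\kappa$ by at most $w(U)$.

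By greedy coloring, every $U$ contains a set $D$ of mutually distant variables of one class with $w(D)\ge c_0w(U)$, where $c_0>0$ is constant. At each $i\in D$, fix a one-variable move that raises $\kappa$ by $w_i$. We call this a *dial* of *capacity* $w(D)$. It can be installed in any world by changing only $B_1(D)$. Turning it on then raises $\kappa$ by exactly $w(D)$, in increments of at most 1.

In particular, $c_0W\le\max\kappa\le W$, and so $W=\Theta(1/\delta)$. Since $\max\kappa\le W$, we may assume that $W$ is sufficiently large in each of the next three lemmas.

**Lemma 5.1.** For every $\epsilon>0$ there is a constant $C(\epsilon)$ with the following property. If $x\preceq y$, and $x$ and $y$ agree on $B_2(U)$ where $w(U)\ge\epsilon W$, then $\kappa(x)\le\kappa(y)+C(\epsilon)$.

**Proof:** Put $\eta=c_0\epsilon W/8$. Split a dial in $U$ into three dials of capacity at least $2\eta$. A *turn* is a sum of some of the moves of one dial, or the reverse of such a sum. Let $X$ be the set of worlds that agree with $x$ on $B_2(U)$. Moves within $X$ are distant from all turns.

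Call a move $m$ within $X$ *$s$-sound* if $m<v$ for every turn $v$ with $\kappa(v)>\kappa(m)+s$. By (K2), a move within $X$ that is supported in one class is $C_0$-sound.

Suppose $m$ is $m_1$ followed by $m_2$, where $|\kappa(m_t)|\le\eta$ and $m_t$ is $s_t$-sound with $0\le s_t\le\eta-2$. We claim that $m$ is $(s_1+s_2+C_0+4)$-sound. Given a turn $v$ with $\kappa(v)>\kappa(m)+s_1+s_2+C_0+4$, choose turns $v_1,v_2$ of the other two dials with

$$\kappa(m_t)+s_t+1\le\kappa(v_t)\le\kappa(m_t)+s_t+2.$$

Then $m<v_1+v_2$ by (R2), and $v_1+v_2<v$ by (K2). This proves the claim.

Now let $m$ be any move within $X$ with $|\kappa(m)|\le\eta$. Perform it class by class, in at most $Q+2W/\eta$ pieces whose supports lie in one class and weigh at most $\eta$. We can always merge two consecutive pieces and keep $|\kappa|\le\eta$. To do so, take two whose increments have non-positive product if there are such, and any two otherwise.

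Merging repeatedly, we find that $m$ is $s$-sound for a constant $s$ that depends on $\epsilon$ but not on $W$. (The requirement $s_t\le\eta-2$ holds because $W$ is large.) Taking the empty turn, we get $m<0$ whenever $-\eta\le\kappa(m)<-s$.

By (K1), a larger descent within $X$ can be divided into descents of sizes between $\eta/4$ and $\eta$. As $\eta/4>s$, each of them is $<0$. So $\kappa(x)>\kappa(y)+s$ would imply $y\prec x$. □

An *inversion of size $t$* is a pair $x\preceq y$ with $\kappa(x)-\kappa(y)=t>0$. To bound $t$, we replace the pair by one to which Lemma 5.1 applies. We use the fact that every world $z$ satisfies $x\preceq z$ or $z\preceq y$.

**Lemma 5.2.** If $G$ has treewidth at most $\tau$, all inversions have size $O(1)$, with a constant that also depends on $\tau$.

**Proof:** We use the standard separator argument [Robertson and Seymour 86]. Root a tree decomposition of width at most $\tau$. Take a lowest node whose subtree contains variables of total weight above $W/16$. Put the variables of that node into a set $Y$, delete all variables of the subtree, and repeat. This ends with $|Y|\le16(\tau+1)$, and every component of $G-Y$ weighs at most $W/16$. Group the components into four parts $P_1,\dots,P_4$, each of weight at least $W/8$.

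Let $(x,y)$ be an inversion of size $t$. Let $t_a$ be the increase of $\kappa$ when $y$ is overwritten with $x$ on $P_a$. No clique meets two parts, so these increases add, and $\sum t_a=t+O(1)$. Number the parts so that $|t_1|+|t_2|\le|t_3|+|t_4|$.

Consider the worlds $z$ that equal $x$ on $P_1$ and $y$ on $P_2$. Among them, $\kappa(z)-\kappa(y)$ takes both values

$$t_1+\tfrac12(t_3+t_4)\pm\tfrac12(|t_3|+|t_4|),$$

and $\frac12\sum t_a$ lies between these. By (K1), one such $z$ has $\kappa(z)=\kappa(y)+t/2+O(1)$. If $x\preceq z$, apply Lemma 5.1 with $U=P_1\setminus B_2(Y)$. If $z\preceq y$, apply it with $U=P_2\setminus B_2(Y)$. Either way $t=O(1)$. □

Without small separators, we have to enlarge the region of agreement gradually.

**Lemma 5.3.** All inversions have size $O(\log W)$. If $G$ is a subgraph of the square grid, they have size $O(\log\log W)$.

**Proof:** Put $C_1=2\max_i|B_6(i)|$, and call $i$ *good* if $w(B_6(i))\le C_1w_i$. Since $\sum_iw(B_6(i))\le C_1W/2$, the good variables weigh at least $W/2$.

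By greedy coloring, there is a constant $c_1>0$ such that every set of weight at least $W/2$ contains two sets of weight at least $c_1W$ at distance at least 5 from each other. Let $C=C(c_1)$ be given by Lemma 5.1.

A *state* is a triple $(x,y,U)$ in which $x\preceq y$, the variables in $U$ are good, and $x$ and $y$ agree on $B_2(U)$. Its *size* is $\kappa(x)-\kappa(y)$, its *weight* is $w(U)$, and its *level* is $\max\{\kappa(x),\kappa(y)\}$.

*The first state.* Let $(x,y)$ be an inversion whose size $t$ exceeds a large constant. Put $\mu=(\kappa(x)+\kappa(y))/2$. Reversing both the ordering and $\kappa$ if necessary, we may assume that $t/2\le\mu\le\frac12\max\kappa$.

For a small constant $c>0$, choose two sets $U_1,U_2$ of good variables, at distance at least 5 from each other, with weights in $[c\mu,c\mu+1]$. Overwriting a world with $x$ on $B_2(U_1)$ and with $y$ on $B_2(U_2)$ changes $\kappa$ by at most $2C_1(c\mu+1)\le\mu$. Do this to a minimizer and to a maximizer of $\kappa$. By (K1), some world $z$ with these two patterns has $|\kappa(z)-\mu|\le1$.

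Now one of $(x,z,U_1)$ and $(z,y,U_2)$ is a state. It has size at least $t/2-1$, weight at least $c\mu$, and level at most $2\mu$.

*Choosing a larger region.* Put $\gamma=c_0/(4C_1)$ and $C_2=\max\{2/c,\,2C_1/\gamma\}$. Let $\epsilon>0$ be small in terms of the preceding constants. Let $(x,y,U)$ be a state of weight $a<\epsilon W$ and level at most $C_2a$, where $a$ exceeds a large constant.

Write $\partial P$ for the set of variables in $P$ with a neighbor outside $P$. We find a set $P$ and a set $U'$ of good variables such that

$$B_2(U')\subseteq B_2(U)\cup P,\qquad w(\partial P)\le c_0a/2,\qquad w(B_4(U\cup P))\le W/2.\tag{VI}$$

In a general graph, obtain $U'$ by adding to $U$ a set $U''$ of new good variables with weight in $[\gamma a,\gamma a+1]$. Put $P=B_2(U'')$. Then (VI) follows from goodness, and $w(U')\ge(1+\gamma)a$.

In the grid, put $A=\min\{a^{3/2},\epsilon W\}$ and $s=\lfloor\sqrt A\rfloor$. Tile the plane with $s\times s$ boxes. By averaging over shifts, we can arrange that the variables within distance 2 of another box weigh $O(W/s)$.

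For a box $S$, let $S^\circ$ be the set of good $i$ with $B_2(i)\subseteq S$. Then $\sum_Sw(S^\circ)\ge W/4$, while $\sum_S\big(w(B_4(S))+s\,w(\partial S)\big)=O(W)$. So, for an absolute constant $C_3$, the boxes with

$$w(B_4(S))+s\,w(\partial S)\le C_3\,w(S^\circ)$$

have $\sum w(S^\circ)\ge W/8$. Each box weighs at most $A$, so we can select some of these with $\sum w(S^\circ)\in[A,2A]$. Let $P$ be their union, and let $U'$ be the union of their sets $S^\circ$. Then $w(\partial P)=O(a^{3/4})$ and $w(B_4(U\cup P))\le(C_1+2C_3)\epsilon W$. So (VI) holds, and $w(U')\ge A$.

*The next state.* We modify $x$ and $y$ in four stages.

1. Install in both worlds the same dial in $U$, of capacity at least $c_0a$, fully on. The resulting pair $(x_1,y_1)$ is a copy of $(x,y)$. So $x_1\preceq y_1$, the size is unchanged, and the level has risen by at most $C_1a$.

2. Turn the dial off in both worlds. Both values of $\kappa$ fall by at least $c_0a$.

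3. Overwrite both worlds on $P$ with a fixed minimizer $z^*$ of $\kappa$. Overwriting $\partial P$ raises $\kappa$ by at most $c_0a/2$. Overwriting the rest of $P$ is then a copy of a move that ends at $z^*$, so it does not raise $\kappa$. The two worlds now agree on $B_2(U')$, and their values of $\kappa$ are at least $c_0a/2$ below those of $x_1$ and $y_1$.

4. Outside $B_4(U\cup P)$, choose sets $D_1,D_2$ of weight at least $c_1W$, at distance at least 5 from each other. Installing a dial in $D_1$ and turning it on brings $\kappa$ to at least $c_0c_1W$ in any world. Since $\epsilon$ is small, this exceeds the level of $(x_1,y_1)$ by more than $C+2$. Do this one variable at a time in each of our two worlds. Stop at worlds $x'$ and $y'$ for which $\kappa(x_1)-\kappa(x')$ and $\kappa(y')-\kappa(y_1)$ both lie in $[C+1,C+2]$.

No variable of $B_2(D_2)$ has been touched. So Lemma 5.1 gives $x'\prec x_1\preceq y_1\prec y'$. The last stage did not touch $B_2(U')$, so $(x',y',U')$ is a state.

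The size has fallen by at most $2C+4$, and the level has risen by at most $2C_1a$. Either $w(U')\ge\epsilon W$, or $w(U')\ge(1+\gamma)a$ and the level is at most $C_2w(U')$. We can therefore repeat until the weight reaches $\epsilon W$.

This takes $O(\log W)$ rounds in general, and $O(\log\log W)$ rounds in the grid. By Lemma 5.1, the last state has size at most $C(\epsilon)$. The bounds on $t$ follow. □

**Proof of Theorem 2.2:** Part (a) is (K1). Let $I$ be the largest size of an inversion, or 0 if there is none. A free passage raises $\kappa$ by at most $I$, and a step raises it by at most 1. Hence

$$\kappa(y)-\kappa(x)\le(I+1)(d(x,y)+1).\tag{VII}$$

By Lemma 5.3, it follows that $W=O((N+1)\log W)$, and so $\log W=O(\log(N+16))$. Lemmas 5.2 and 5.3 now give $I=O(E)$, which is (b).

For (c), put $\lambda=\max\{0,\kappa(y)-\kappa(x)\}+2I+1$. We show that $d(x,y)=O(\lambda)$, and may assume $d(x,y)\ge2$. Let $z$ be halfway along a cheapest route from $x$ to $y$. Then $x\prec z\prec y$, so $\kappa(x)-I\le\kappa(z)\le\kappa(y)+I$. It suffices to bound either $d(x,z)$ or $d(z,y)$.

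Put $k=\lceil2\lambda/(c_0\delta W)\rceil=O(\lambda)$. If $k>1/\delta$, then $N=O(\lambda)$ and we are done. Otherwise the $k$ heaviest sets of Lemma 4.2 together contain a dial of capacity at least $2\lambda$. Installing it in $z$, either fully on or fully off, gives a world $z'$ with $|\kappa(z')-\kappa(z)|\ge\lambda$. By Lemma 4.2, both $d(z,z')$ and $d(z',z)$ are $O(\lambda)$.

If $\kappa(z')\ge\kappa(z)+\lambda$, then $\kappa(z')>\kappa(y)+I$. So $y\prec z'$, and $d(z,y)\le d(z,z')$. Otherwise $\kappa(z')<\kappa(x)-I$. So $z'\prec x$, and $d(x,z)\le d(z',z)$. □

## 6 INFERENCE BY PROPAGATION

Suppose $\alpha\wedge\beta$ and $\alpha\wedge\neg\beta$ are both satisfiable, and let $x$ and $y$ be least surprising models of them. Rott's principle infers $\beta$ from $\alpha$ exactly when $x\prec y$, and so does every confidence transfer. Call $d(x,y)$ the *margin* of the inference.

A graph has treewidth at most $\tau$ exactly when its cliques fit into a Markov tree whose nodes have at most $\tau+1$ variables. The potentials $\exp(-\kappa_C)$ can then be attached to that tree. Local computation [Shenoy 92; Hsia 94] finds the possibility of any conjunction of literals, given any other, with $O(n)$ arithmetic operations.

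**Corollary 6.1. (Propagation from belief independence)**

Let $G$ have treewidth at most $\tau$, and let a positive $\pi$ respect $G$ under any confidence transfer. There is a product $\pi^*$ of potentials on the cliques of $G$, conditioned by Dempster's rule, such that for all $\alpha,\beta$ as above:

(i) if the margin exceeds $K$, then $\Pi^*(\neg\beta\mid\alpha)<1$;

(ii) if $\Pi^*(\neg\beta\mid\alpha)<\exp(-K)$, then $\Pi(\neg\beta\mid\alpha)<1$;

(iii) the numbers $1+d(x,y)$ and $1-\log\Pi^*(\neg\beta\mid\alpha)$ are within a factor $K$ of each other.

The constant $K$ depends only on $q$, $\Delta$ and $\tau$.

**Proof:** Take $\pi^*=\exp(-\kappa)$ from Lemma 2.1 and Theorem 2.2. By (b), $\kappa(x)$ and $\kappa(y)$ are within $O(1)$ of the minima of $\kappa$ on $\alpha\wedge\beta$ and $\alpha\wedge\neg\beta$. Hence

$$-\log\Pi^*(\neg\beta\mid\alpha)=\max\{0,\kappa(y)-\kappa(x)\}+O(1).$$

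Now (i) follows from (c), (ii) from (b), and (iii) from (c) and (VII). □

The bound also limits all local mistakes together. A sum of mutually distant inversions is again an inversion, so their sizes add up to $O(1)$, however many of them there are.

## 7 CONCLUSION

On graphs of bounded degree, belief independence alone determines the form of an expectation ordering, up to a small error. Whatever confidence transfer is used, the ordering is close to that of a product of local potentials. The worst-case error is constant at bounded treewidth, doubly logarithmic on grids, and logarithmic in general.

The guarantee has limits. It does not cover individual inferences of small margin, such as the value of one variable given a conjunction of literals. Section 3 shows that some comparisons of small margin must be lost. If a few variables dominate all the others, the span is bounded, and the theorem is informative only after those variables are fixed. As in the Hammersley–Clifford theorem, we have excluded impossible worlds. Our constants are large, and we have not tried to reduce them.

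Two questions remain. One is whether the bound on the degree can be dropped when the treewidth is bounded. The other is how many comparisons between worlds are needed to find potentials with the error given by Theorem 2.2.

## References

Bacchus, F. and Grove, A. (1995). Graphical models for preference and utility. In *Proceedings of the Eleventh Conference on Uncertainty in AI*. arXiv:1302.4928.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society*, series B 36, 192-236.

Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9, 241-244.

Bollobás, B. and Leader, I. (1991). Edge-isoperimetric inequalities in the grid. *Combinatorica* 11, 299-314.

Chateauneuf, A. and Wakker, P. (1993). From local to global additive representation. *Journal of Mathematical Economics* 22, 523-545.

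Debreu, G. (1960). Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*, Stanford University Press, 16-26.

Feige, U., Feldman, M. and Talgam-Cohen, I. (2017). Approximate modularity revisited. In *Proceedings of STOC-17*. arXiv:1612.02034.

Gärdenfors, P. and Makinson, D. (1994). Nonmonotonic inference based on expectations. *Artificial Intelligence* 65, 197-245.

Halpern, J. Y. (2001). Conditional plausibility measures and Bayesian networks. *Journal of Artificial Intelligence Research* 14, 359-389.

Hsia, Y.-T. (1994). Possibilistic conditioning and propagation. In *Proceedings of the Tenth Conference on Uncertainty in AI*. arXiv:1302.6820.

Kalton, N. J. and Roberts, J. W. (1983). Uniformly exhaustive submeasures and nearly additive set functions. *Transactions of the American Mathematical Society* 278, 803-816.

Kraft, C. H., Pratt, J. W. and Seidenberg, A. (1959). Intuitive probability on finite sets. *Annals of Mathematical Statistics* 30, 408-419.

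Krantz, D. H., Luce, R. D., Suppes, P. and Tversky, A. (1971). *Foundations of Measurement*, Volume I. Academic Press.

Maclagan, D. (1999). Boolean term orders and the root system $B_n$. *Order* 15, 279-295. arXiv:math/9809134.

Narens, L. (1974). Minimal conditions for additive conjoint measurement and qualitative probability. *Journal of Mathematical Psychology* 11, 404-430.

Robertson, N. and Seymour, P. D. (1986). Graph minors II: algorithmic aspects of tree-width. *Journal of Algorithms* 7, 309-322.

Rott, H. (1991). Two methods of constructing contractions and revisions of knowledge systems. *Journal of Philosophical Logic* 20, 149-173.

Scott, D. (1964). Measurement structures and linear inequalities. *Journal of Mathematical Psychology* 1, 233-247.

Shenoy, P. P. (1992). Using possibility theory in expert systems. *Fuzzy Sets and Systems* 52, 129-142.

Spohn, W. (1988). Ordinal conditional functions: a dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics*, Volume II, Kluwer, 105-134.

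Vejnarová, J. (2000). Conditional independence and Markov properties in possibility theory. In *Proceedings of the Sixteenth Conference on Uncertainty in AI*. arXiv:1301.3900.

Zadeh, L. A. (1978). Fuzzy sets as a basis for a theory of possibility. *Fuzzy Sets and Systems* 1, 3-28.
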